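# Cuts of nearly logarithmic dimension for corner polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-dimensional lattice cut uses the integrality of $k$ linear forms. For the mixed group problem on a cyclic group of order $n$, the least $k$ for which finitely many rounds of such cuts give the convex hull is shown to be $(\log n)^{1+o(1)}$, provided the right-hand side is at distance at least $(\log_2 n)/n$ from the integers. The upper bound holds for every right-hand side. It extends to group problems with several rows and to mixed integer programs in standard form, independently of the number of variables. A weaker, cubic bound is given when the integer variables have upper bounds. It also follows that a simplex without integer points, having a corner with integral data and determinant $D$, has lattice width at most $(\log D)^{1+o(1)}$ in every dimension.

## 1. Review of the problem

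Our starting point is the mixed group problem of Gomory and Johnson [13]. Apart from standard facts, the proofs rely only on the three theorems quoted in Section 1.4. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, not always the same one.

### 1.1. *The problem* $\mathrm P^+_-(G_n,u_0)$

Let $0<u_0<1$. With its basic variable $z$ displayed, the problem is
$$\sum_{i=1}^{n-1}\frac in\,t_i+s^+-s^-=u_0+z,\qquad t\ge0,\quad s^+,s^-\ge0,\quad t,z\text{ integer}.\tag{1.1}$$

In [13], two-slope functions are built from this problem and are used to exhibit exponentially many faces of corner polyhedra. The simplest of these functions gives Gomory's mixed integer cut, which needs the integrality of only one linear form. We ask how many integer forms must be used at a time in order to derive *all* valid inequalities.

### 1.2. *Lattice cuts*

Let $P$ be a convex set of points $(x,y)$, and let $P_I$ be the convex hull of those with $x$ integer. Fix $k$. Following Dash, Günlük and Morán [7], put $P_0=P$ and
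$$P_{r+1}=\bigcap_B\operatorname{conv}\{(x,y)\in P_r:\ Bx\in\mathbb Z^k\},$$
where $B$ runs over all integer matrices with $k$ rows. For $k=1$, these are the iterated split closures. Let $k(P)$ be the least $k$ such that $P_r=P_I$ for some finite $r$.

Cook, Kannan and Schrijver [6] showed that $k(P)$ can exceed one. It can be as large as the number of integer variables [7]. Geometric conditions for finite convergence are given in [3, 8, 9].

The closest earlier bounds in terms of the data are those of Bader, Hildebrand, Weismantel and Zenklusen [1] and of Paat, Schlöter and Weismantel [18]. For a corner of determinant $D$, it is shown in [18] that $O(\sqrt D)$ forms give the hull in one round. We allow more rounds and use exponentially fewer forms.

It is also known that vertices of corner polyhedra have at most $\log_2D$ nonzero components [11], with a similar bound in standard form [10]. This alone does not bound $k(P)$, because the points to be cut off need not be sparse.

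### 1.3. *Results*

**Theorem 1.1.** *Let $P$ be the linear relaxation of* (1.1), *and let $n$ be sufficiently large. For every $u_0$,*
$$k(P)\le C\log n\,(\log\log n)^{33},$$
*and cuts of this dimension give $P_I$ in $n-1$ rounds. If $\min(u_0,1-u_0)\ge(\log_2n)/n$, then*
$$k(P)>\tfrac1{13}\log_2n.$$

The upper bound holds for two wider classes. In both, $A$ is an $m\times N$ matrix, $K$ is any convex set, and $y$ is continuous.

(A) *Group problems.* Here $P=\{(t,z,y):t\ge0,\ (At-z,y)\in K\}$, with $t,z$ integer and $A$ rational. Let $D$ be the order of the subgroup of $\mathbb R^m/\mathbb Z^m$ generated by the columns of $A$, and put $d=2+\log D$.

(B) *Standard form.* Here $P=\{(t,y):t\ge0,\ (At,y)\in K\}$, with $t$ integer. The matrix $A$ is integer, with entries of absolute value at most $\Delta$, where $\Delta\ge1$. Put $d=2+m\log(2mΔ)$.

**Theorem 1.2.** *In cases* (A) *and* (B), *$P_N=P_I$ for some $k\le m+Cd(\log d)^{33}$. If integer upper bounds on $t$ are added to $P$, then $P_N=P_I$ for some $k\le m+Cd^3$.*

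The nearly linear bound comes from a statement about lattices. For a lattice $L\subseteq\mathbb Z^N$, let $\det L$ be its covolume in its own span. For a set $S$ of indices, let $L_S$ consist of the vectors of $L$ supported on $S$.

**Theorem 1.3.** *Let $d\ge d_0$, an absolute constant, and suppose that*
$$\log\det L_S+|S|-\operatorname{rank}L_S\le d\qquad\text{whenever }|S|\le d^2.\tag{1.2}$$
*Then there is a subspace $W$, spanned by vectors of $L$ and of codimension at most $Cd(\log d)^{33}$ in $\mathbb R^N$, with the following property. For every $x^0\in\mathbb Z^N$, every strictly positive point of $x^0+W$ is a convex combination of nonnegative points of $x^0+L$.*

A lattice of index $D$ satisfies (1.2) whenever $d\ge\log D$. Thus, in the open orthant, the integrality of $(\log D)^{1+o(1)}$ forms already forces a point into the corner polyhedron.

The results are asymptotic, and the exponent 33 has not been optimized. No claim is made about the cost of computing a round of cuts.

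### 1.4. *Theorems used*

**Theorem 1.4** (Banaszczyk [2]). *Any finitely many vectors $u^j\in\mathbb R^r$ of Euclidean length at most one can be given signs so that $\|\sum\pm u^j\|_\infty\le C\sqrt{\log(r+2)}$.*

**Theorem 1.5** (Regev and Stephens-Davidowitz [19]). *If every sublattice of a lattice $\Gamma$ of rank $r\ge1$ has determinant at least one, then $\sum_{w\in\Gamma}e^{-\pi\beta^2\|w\|^2}\le3/2$ for $\beta=10(\log r+2)$.*

**Theorem 1.6** (Reis and Rothvoss [20]). *A convex body in $\mathbb R^r$ with no interior integer point has lattice width at most $Cr\log^3(2r)$.*

## 2. Dense sublattices

### 2.1. *Definitions and properties*

For a lattice $\Gamma\subseteq\mathbb Z^N$, the number $(\det\Gamma)^2$ is a positive integer, with $\det\{0\}=1$. Put
$$f_\sigma(\Gamma)=\log\det\Gamma-\sigma\operatorname{rank}\Gamma .$$
The following inequality underlies the canonical filtration of a lattice (see [14, 19]):
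$$f_\sigma(\Gamma\cap\Gamma')+f_\sigma(\Gamma+\Gamma')\le f_\sigma(\Gamma)+f_\sigma(\Gamma').\tag{2.1}$$

To verify it, note first that the ranks cancel. Let $\Gamma''=\Gamma'\cap\operatorname{span}\Gamma$ and $i=[\Gamma'':\Gamma\cap\Gamma']$. Then $\det(\Gamma+\Gamma')$ is $(\det\Gamma)/i$ times the determinant of the projection of $\Gamma'$ orthogonal to $\Gamma$. The latter determinant is at most $\det\Gamma'/\det\Gamma''$.

Call $\Gamma$ *$\sigma$-dense* if it minimizes $f_\sigma$ among its own sublattices. This property persists when $\sigma$ increases.

**Lemma 2.1.** *Let $\Lambda\subseteq\mathbb Z^N$ be a lattice.*

(a) *Among its sublattices, $f_\sigma$ has a largest minimizer $\Lambda^\sigma$. It is $\sigma$-dense and contains every $\sigma$-dense sublattice of $\Lambda$.*

(b) *Let $\Gamma\subseteq\Lambda$ satisfy $f_\sigma(\Gamma)\le f_\sigma(\Lambda^\sigma)+\epsilon$, where $\epsilon>0$. Then $\Gamma$ is $(\sigma+\epsilon)$-dense. If $\epsilon<\log2$, then also $\Gamma\supseteq\Lambda^{\sigma-2\epsilon}$.*

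**Proof.** Minimizers exist and are $\sigma$-dense. By (2.1), the sum of a minimizer and a $\sigma$-dense sublattice is again a minimizer. This gives (a).

The first part of (b) holds because a sublattice of $\Gamma$ either has no smaller determinant or has lower rank. For the second part, put $\Xi=\Lambda^{\sigma-2\epsilon}$. By (2.1),
$$f_\sigma(\Xi\cap\Gamma)-f_\sigma(\Xi)\le f_\sigma(\Gamma)-f_\sigma(\Xi+\Gamma)\le\epsilon .$$
The left side would be at least $2\epsilon$ if $\Xi\cap\Gamma$ had lower rank than $\Xi$. It would be at least $\log2$ if $\Xi\cap\Gamma$ were a proper sublattice of equal rank. Hence $\Xi\subseteq\Gamma$. ∎

### 2.2. *The contribution of one column*

Let $\Pi_\Gamma$ be the orthogonal projection onto the span of $\Gamma$, and let $\Gamma_{-j}=\{v\in\Gamma:v_j=0\}$. If $\Gamma_{-j}=\Gamma$, put $c_j(\Gamma)=\infty$. Otherwise let $g$ be the least positive $j$th coordinate occurring in $\Gamma$, and put
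$$c_j(\Gamma)=\log\frac{\det\Gamma}{\det\Gamma_{-j}}=\log\frac g{\|\Pi_\Gamma e_j\|}.\tag{2.2}$$
Both ratios are the distance from the span of $\Gamma_{-j}$ to a vector of $\Gamma$ with $j$th coordinate $g$.

Thus $c_j\ge0$, and $c_j$ does not increase when $\Gamma$ is enlarged. If $c_j(\Gamma)<\log2$, then $g=1$. Deleting coordinates one at a time also shows that $\det\Gamma_S\le\det\Gamma$.

For the given lattice $L$, define
$$H(S)=|S|+f_1\big((L_S)^1\big),\qquad\partial_j(S)=H(S\cup j)-H(S\setminus j).$$
Then $H(\emptyset)=0$, and $H(S)$ is at most the left side of (1.2). From now on, $0<\delta\le1/10$.

**Lemma 2.2.** *The number $\partial_j(S)$ is nonnegative and does not increase when $S$ is enlarged. If $j\in S$ and $\partial_j(S)\le\delta$, then $\Gamma=(L_S)^1$ has $c_j(\Gamma)\le\delta$, and $\Gamma_{-j}$ is $(1+\delta)$-dense.*

**Proof.** By (2.1), $H$ is submodular, so $\partial_j$ does not increase. Let $j\in S$. If $\Gamma_{-j}=\Gamma$, then $\partial_j(S)\ge1$. Otherwise
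$$H(S\setminus j)\le|S|-1+f_1(\Gamma_{-j})=H(S)-c_j(\Gamma),$$
so $\partial_j(S)\ge c_j(\Gamma)\ge0$. The middle term exceeds $H(S\setminus j)$ by at most $\partial_j(S)$. Lemma 2.1(b), applied in $L_{S\setminus j}$, gives the last assertion. ∎

### 2.3. *Two ways of rounding*

The first lemma uses the binary rounding of Lovász, Spencer and Vesztergombi [17].

**Lemma 2.3.** *Let $\Gamma\subseteq\mathbb Z^N$ be supported on a disjoint union $S\cup J$, with $c_j(\Gamma_{S\cup j})\le\delta$ for all $j\in J$. Let $x\in x^0+\operatorname{span}\Gamma$, where $x^0$ is integer. Then $x$ is a convex combination of points $x'\in x^0+\Gamma+\operatorname{span}\Gamma_S$ such that*
$$x'_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}\quad(j\in J),\qquad|x'_i-x_i|\le C\sqrt{\delta\log(|S|+2)}\quad(i\in S).$$

**Proof.** By (2.2), the span of $\Gamma_{S\cup j}$ contains a vector $e_j+u^j$, where $u^j$ is supported on $S$ and $\|u^j\|^2\le e^{2\delta}-1\le3\delta$.

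Suppose first that all $x_j$, $j\in J$, are multiples of $2^{-r}$, where $r\ge1$. Apply Theorem 1.4 to the $u^j$ belonging to the odd multiples. With the resulting signs, $x$ is the midpoint of the two points
$$x\pm2^{-r}\sum\epsilon_j(e_j+u^j).$$
Their $J$-coordinates are multiples of $2^{1-r}$ and stay in the same unit intervals. Repeat until they are integers. The changes on $S$ are bounded by a geometric series, which gives the stated bound. For general $x$, pass to a limit, which is possible because there are only finitely many choices for $x'_J$.

Finally, $\Gamma_{S\cup j}$ contains a vector $w^j$ with $w^j_j=1$. The vector $x'-x^0-\sum_{j\in J}(x'_j-x^0_j)w^j$ lies in the span of $\Gamma$ and is supported on $S$. It therefore lies in the span of $\Gamma_S$. ∎

The second lemma is a standard use of Gaussian weights on a lattice.

**Lemma 2.4.** *Let $\Gamma$ be $\sigma$-dense and supported on $S$. Every $x\in\operatorname{span}\Gamma$ is a convex combination of points $v\in\Gamma$ with $\|v-x\|_\infty\le Ce^\sigma\log^{3/2}(|S|+2)$.*

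**Proof.** We may assume $\Gamma\ne\{0\}$. A primitive sublattice $M$ of the dual lattice $\Gamma^*$ has
$$\det M=\det(\Gamma\cap M^\perp)/\det\Gamma\ge e^{-\sigma\operatorname{rank}M}.$$
Hence Theorem 1.5 applies to $e^\sigma\Gamma^*$. Put $s=\beta e^\sigma$. By Poisson summation, the values of $R(x)=\sum_{v\in\Gamma}e^{-\pi\|v-x\|^2/s^2}$ on the span of $\Gamma$ differ by a factor of at most 3.

Choose $v$ with probability proportional to its term in $R(x)$. For $w$ in the span,
$$\mathbb E\,e^{2\pi w\cdot(v-x)/s^2}=e^{\pi\|w\|^2/s^2}\,\frac{R(x+w)}{R(x)}\le3e^{\pi\|w\|^2/s^2}.$$
Taking $w=\pm\mu\Pi_\Gamma e_i$ shows that $|v_i-x_i|>\mu$ has probability at most $6e^{-\pi\mu^2/s^2}$. Set $\mu=s\sqrt{\log(6|S|)}$ and $Z=\{w\in\operatorname{span}\Gamma:\|w\|_\infty\le\mu\}$. It follows that every translate of $Z$ in the span meets $\Gamma$.

Given a linear function $c$, let $w$ minimize it on $Z$. A lattice point $v\in x+w+Z$ satisfies $c(v)\le c(x)$ and lies in $x+2Z$. Thus no hyperplane strictly separates $x$ from $\Gamma\cap(x+2Z)$. ∎

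## 3. Construction of the subspace $W$

Setting aside columns to absorb a rounding error is a familiar device; see [5] for a recent algorithmic use. The difficulty here is that a positive integer variable is only known to be at least 1, whereas Lemma 2.4 needs more room.

We shall gather the mass of the reserve columns on a random $1/\rho$ fraction of them. This multiplies the available room by about $\rho$. The main step shows that the room required grows only by about $\rho^{3/4}$. The sampling is in the spirit of graph sparsification [4].

Assume (1.2), and put
$$\lambda=\log d,\quad\rho=\lceil\lambda^8\rceil,\quad\delta=\rho^{-3},\quad\nu=\lceil20\lambda\rceil,\quad p=\frac1{\rho\nu},\quad\eta=\frac{p\delta}6 .$$
Then $1/\eta\le C\lambda^{33}$. The estimates below hold once $d_0$ is large enough. Write $E(s)$ for the random subset of $E$ which keeps each element independently with probability $s$.

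### 3.1. *Choice of the reserve columns*

**Lemma 3.1.** *There are disjoint index sets $E,F$ with $|E|\le d/\eta$ and $|F|\le3d/\eta$ such that*
$$\mathbb E\,\partial_j(E(p))\le\delta/2\qquad\text{for all }j\notin F.$$

**Proof.** Put $h(E)=\mathbb E\,H(E(p))$ and
$$g_j(E)=h(E\cup j)-h(E\setminus j)=p\,\mathbb E\,\partial_j(E(p)).$$
Enlarging $E$ does not increase $g_j$. Removing one element multiplies it by at most $1/(1-p)\le2$, because that element was already absent from $E(p)$ with probability $1-p$.

Start with $E=F=\emptyset$ and repeat the following steps.

(i) While some $j\notin E\cup F$ has $g_j(E)>\eta$, add it to $E$.

(ii) If some $j\in E$ has $g_j(E)>3\eta$, move one such $j$ to $F$. Otherwise stop.

The process stops, since each index moves at most twice. At the end, $g_j(E)\le3\eta$ for all $j\notin F$, which is the required inequality.

At any time, list the members of $E$ in order of entry. Each contributes at least $\eta$ to $h$ over its predecessors in the list, so $h(E)\ge\eta|E|$. Since $d/\eta+1\le d^2$, induction and (1.2) give $h(E)\le d$ and $|E|\le d/\eta$ throughout.

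Just before each removal, all indices outside $E\cup F$ have $g_j\le\eta$. Hence every addition after the first removal raises $h$ by at most $2\eta$. Every removal lowers $h$ by more than $3\eta$. At the end, therefore,
$$0\le d+2\eta(|E|+|F|)-3\eta|F|,$$
and so $|F|\le3d/\eta$. ∎

Fix these sets. By Lemma 2.2,
$$\partial_j(E)\le\delta,\qquad j\notin F.\tag{3.1}$$

Call $S\subseteq E$ *sound* if $\partial_j(S)\le\delta$ for every $j\in E$. For each such $j$, the event $\partial_j(E(p))>\delta$ has probability at most $1/2$. When $s\ge1/\rho$, the set $E(s)$ can be drawn so as to contain $\nu$ independent copies of $E(p)$. Hence
$$\Pr[E(s)\text{ is not sound}]\le|E|2^{-\nu}\le d^{-11},\qquad1/\rho\le s\le1.\tag{3.2}$$

### 3.2. *Deleting columns at random*

Put $\Lambda=(L_E)^2$. For $S\subseteq E$ and $\sigma\ge0$, define
$$X_\sigma(S)=f_\sigma(\Lambda_S)-f_\sigma\big((\Lambda_S)^\sigma\big).$$
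This measures the failure of $\Lambda_S$ to be $\sigma$-dense. It does not increase with $\sigma$, and $X_\sigma(E)=0$ for $\sigma\ge2$. Since $f_2(\Lambda)\le f_2(L_E)$, we also have
$$0\le X_\sigma(S)\le\log\det\Lambda_S\le\log\det\Lambda\le\log\det L_E\le d.\tag{3.3}$$

**Lemma 3.2.** *Let $\alpha=0.55\lambda$. If $S$ is sound and $\sigma\ge2$, then*
$$\sum_{j\in S}\big(X_\sigma(S\setminus j)-X_\sigma(S)\big)\le\alpha\big(X_{\sigma-1/\lambda}(S)-X_\sigma(S)\big).$$

**Proof.** Put $\Gamma=(L_S)^1$ and $\Xi=(\Lambda_S)^{\sigma-2\delta}$. By Lemma 2.1(a),
$$\Gamma\subseteq\Xi\subseteq(\Lambda_S)^\sigma\subseteq\Lambda_S .$$
Fix $j\in S$. By Lemma 2.2, every lattice containing $\Gamma$ has $c_j\le\delta$.

Let $\Theta=(\Lambda_{S\setminus j})^\sigma$ and $\Theta'=\Theta+\Gamma$. Since $\Gamma_{-j}$ is $(1+\delta)$-dense, it lies in $\Theta$, and so $\Theta'_{-j}=\Theta$. Hence
$$f_\sigma(\Theta')=f_\sigma(\Theta)+c_j(\Theta')-\sigma.\tag{3.4}$$
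Applying (2.2) to $(\Lambda_S)^\sigma$, and using the minimality of $\Theta$, gives
$$f_\sigma((\Lambda_S)^\sigma)\ge f_\sigma(\Theta)-\sigma.$$
Thus $\Theta'$ comes within $\delta$ of minimizing $f_\sigma$ in $\Lambda_S$. By Lemma 2.1(b), it contains $\Xi$, a lattice which does not depend on $j$.

Now (2.2) and (3.4) give
$$\begin{aligned}X_\sigma(S\setminus j)&=f_\sigma(\Lambda_S)-f_\sigma(\Theta')+c_j(\Theta')-c_j(\Lambda_S)\\&\le X_\sigma(S)+c_j(\Xi)-c_j(\Lambda_S)\\&\le X_\sigma(S)+\tfrac12e^{2\delta}\big(\|\Pi_{\Lambda_S}e_j\|^2-\|\Pi_\Xi e_j\|^2\big).\end{aligned}$$
The last line uses $g=1$ for both lattices, the bound $\|\Pi_\Xi e_j\|^2\ge e^{-2\delta}$, and $\log a\le a-1$.

Sum over $j$. The trace of a projection is its rank, so the left side of the lemma is at most $\frac12e^{2\delta}q$, where $q=\operatorname{rank}\Lambda_S-\operatorname{rank}\Xi$. On the other hand,
$$\begin{aligned}X_{\sigma-1/\lambda}(S)&\ge f_{\sigma-1/\lambda}(\Lambda_S)-f_{\sigma-1/\lambda}(\Xi)\\&=X_{\sigma-2\delta}(S)+(1/\lambda-2\delta)q\\&\ge X_\sigma(S)+(1/\lambda-2\delta)q .\end{aligned}$$
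Since $\frac12e^{2\delta}/(1/\lambda-2\delta)\le\alpha$, the lemma follows. ∎

**Lemma 3.3.** *The set $E$ has a partition into $\rho$ possibly empty parts such that each part $S$ has the following properties.*

(a) *$S$ is sound.*

(b) *$\Lambda_S$ is $(4+\frac34\log\rho)$-dense.*

(c) *The vector $v^S=\rho\mathbf 1_S-\mathbf 1_E$ satisfies $\|v^S-\Pi_\Lambda v^S\|_\infty\le1$.*

**Proof.** Assign the indices to the parts independently and uniformly. Each part is then distributed as $E(1/\rho)$. By (3.2), it fails (a) with probability at most $d^{-11}$.

For (b), put
$$\phi_\ell(u)=\mathbb E\,X_{2+\ell/\lambda}\big(E(e^{-u})\big),\qquad0\le u\le\log\rho,\quad\ell=0,1,\dots$$
For any set function $X$, the derivative of $\mathbb E\,X(E(e^{-u}))$ is the expectation of $\sum_{j\in S}(X(S\setminus j)-X(S))$ at $S=E(e^{-u})$. We use Lemma 3.2 on sound sets, and (3.2) and (3.3) on the others. This gives
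$$\phi_\ell'\le\alpha(\phi_{\ell-1}-\phi_\ell)+d^{-8}\quad(\ell\ge1),\qquad\phi_\ell(0)=0,\qquad\phi_0\le d.$$
The functions
$$\psi_\ell(u)=d\,(4/5)^\ell e^{\alpha u/4}+ud^{-8}$$
satisfy the same differential relation with equality, and $\psi_0\ge d$. If $\phi_{\ell-1}\le\psi_{\ell-1}$, then $e^{\alpha u}(\phi_\ell-\psi_\ell)$ starts negative and does not increase. Hence $\phi_\ell\le\psi_\ell$ for all $\ell$.

Take $u=\log\rho$ and $\ell=\lceil\frac34\lambda u\rceil$. Because $\frac34\log\frac54-\frac{0.55}4>0.02$, we obtain
$$\phi_\ell(u)\le d^{1-0.02u}+ud^{-8}\le1/d.$$
Thus $X_{2+\ell/\lambda}(S)\le1$ except with probability at most $1/d$. When this holds, Lemma 2.1(b) gives (b).

For (c), let $(\pi_{ij})$ be the matrix of the projection of $\mathbb R^E$ orthogonal to $\Lambda$. By (3.1) and Lemma 2.2,
$$\sum_j\pi_{ij}^2=\pi_{ii}\le1-e^{-2\delta}\le2\delta.$$
The coordinates of $v^S$ are independent, with mean zero and range $\rho$. By Hoeffding's inequality, $|\sum_j\pi_{ij}v^S_j|>1$ has probability at most $2e^{-1/(\rho^2\delta)}=2e^{-\rho}$.

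The total probability of failure is at most $\rho(d^{-11}+d^{-1}+2d^2e^{-\rho})<1$. ∎

### 3.3. *Proof of Theorem* 1.3

Let $O$ be the set of indices outside $E\cup F$. For $j\in O$, put $\Gamma(j)=(L_{E\cup j})^1$. By (3.1) and Lemmas 2.1 and 2.2, we have $c_j(\Gamma(j))\le\delta$ and $\Gamma(j)_{-j}\subseteq\Lambda$. Therefore
$$L'=\Lambda+\sum_{j\in O}\Gamma(j)$$
has rank $|O|+\operatorname{rank}\Lambda$, and $L'_E=\Lambda$. Define
$$W=\{w\in\operatorname{span}L':\ w_j=0\text{ for }j\in E\}.$$
This subspace is spanned by vectors of $L$. Its codimension is at most $|F|+2|E|\le5d/\eta\le Cd\lambda^{33}$.

Let $x\in x^0+W$ be strictly positive. Its coordinates in $E\cup F$ are integers, and so are at least 1. We decompose $x$ in four steps, none of which changes the coordinates in $F$.

(i) Apply Lemma 2.3 to $L'$, with $S=E$ and $J=O$. The error bound there is less than $1/2$. Thus $x$ is a convex combination of points $y\in x^0+L+\operatorname{span}\Lambda$ which are nonnegative integers off $E$ and at least $1/2$ on $E$.

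(ii) The vectors $v^S$ of Lemma 3.3 sum to zero. Hence each such $y$ is the average of the $\rho$ points
$$y^S=y+\tfrac14\Pi_\Lambda v^S.$$
These lie in $x^0+L+\operatorname{span}\Lambda$. By property (c), $y^S$ is nonnegative, and its coordinates in $S$ are at least $\rho/4$.

(iii) By property (a) and Lemma 2.2, $c_j(\Lambda_{S\cup j})\le\delta$ for $j\in E\setminus S$. Apply Lemma 2.3 to $\Lambda$, with $J=E\setminus S$. It writes $y^S$ as a convex combination of points of $x^0+L+\operatorname{span}\Lambda_S$. These points are nonnegative integers off $S$ and at least $\rho/4-1/2$ on $S$.

(iv) By property (b) and Lemma 2.4, each of these points is a convex combination of points of $x^0+L$. Only the coordinates in $S$ change, and they change by at most $C\rho^{3/4}\lambda^{3/2}$. Since $\rho^{1/4}\ge\lambda^2$, this is less than $\rho/4-1/2$. The resulting points are therefore nonnegative. ∎

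### 3.4. *Bounded variables*

Step (ii) needs room above the variables. The following elementary substitute does not.

**Lemma 3.4.** *Let $d$ be a positive integer. Suppose that every set of more than $d$ indices supports a nonzero $\{0,\pm1\}$-vector of $L$. Then there is a subspace $W$, spanned by vectors of $L$ and of codimension at most $d^3+2d$, with the following property. For integer $x^0$, every $x\in x^0+W$ is a convex combination of points $x'\in x^0+L$ with $\|x'-x\|_\infty\le1$.*

**Proof.** Choose sets $S_1,\dots,S_{d^2},S_0$ in this order. Each is a maximal subset of the indices not yet chosen which supports no nonzero $\{0,\pm1\}$-vector of $L$. Each has at most $d$ elements. If $j$ is still unchosen after $S$, then $L_{S\cup j}$ contains a $\{0,\pm1\}$-vector $w(j,S)$ whose $j$th coordinate is 1.

Let $O$ be the set of indices never chosen. Let $W$ consist of the real combinations of the $w(j,S_0)$, $j\in O$, which vanish on $S_0$. It is defined in $\mathbb R^O$ by at most $d$ equations, so it has the stated codimension.

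The vertices of $\{x'\in x^0+W:\lfloor x\rfloor\le x'\le\lceil x\rceil\}$ have at most $d$ fractional coordinates. Write $x$ as a convex combination of these vertices. Round the fractional coordinates of each vertex at random, preserving their means, by moving along the $w(j,S_0)$. The result lies in $x^0+L$. Its error $\epsilon_i$ in a coordinate $i\in S_0$ is an integer of mean zero, with $|\epsilon_i|\le d$.

Give each $i\in S_0$ its own $d$ sets from among $S_1,\dots,S_{d^2}$. Choose $|\epsilon_i|$ of them uniformly, and subtract $\operatorname{sign}(\epsilon_i)\,w(i,S)$ for each chosen $S$. This removes the error on $S_0$ and changes each coordinate in the other sets by at most one. The conditional mean of this correction is linear in $\epsilon$, so its mean is zero. ∎

## 4. Finite convergence and lattice width

### 4.1. *Proof of Theorem* 1.2

In case (A), let $L=\{v\in\mathbb Z^N:Av\in\mathbb Z^m\}$. Each $L_S$ has index at most $D$ in $\mathbb Z^S$.

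In case (B), let $L=\{v\in\mathbb Z^N:Av=0\}$. For nonempty $S$, the lattice $L_S$ has rank at least $|S|-m$. By Hadamard's inequality, its determinant is at most $(\Delta\sqrt{|S|})^m$.

Thus (1.2) holds in both cases once $d$ is multiplied by a suitable constant. So does the hypothesis of Lemma 3.4, because the $2^s$ subsets of $s$ columns have at most $D$ different sums in case (A), and at most $(2s\Delta+1)^m$ in case (B). Both hypotheses pass to every $L_J\subseteq\mathbb Z^J$.

We treat case (A); for (B), omit $z$. The argument is an induction over faces, as in [9]. For a point of $P$, let $J$ be the set of indices $j$ for which $t_j$ is not at a bound. Let $W_J\subseteq\mathbb R^J$ be the subspace given for $L_J$ by Theorem 1.3, or by Lemma 3.4 if upper bounds are present.

Let the rows of $B_J$ be a lattice basis of the integer forms in $(t_J,z)$ which vanish on $\{(v,Av):v\in W_J\}$. There are $m+\operatorname{codim}W_J$ of them. Choose $k\ge m+1$ at least as large as all these numbers.

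Suppose a point $(t,z,y)\in P$ has index set $J$ and makes these forms integer. Then $(t,z)=(t^0+v,z^0+Av)$, with $t^0,z^0$ integer and $v\in W_J$. Hence $t$ is a convex combination of points $t'\in t^0+L_J$ which respect the bounds. For each of them, $z'=z^0+A(t'-t^0)$ is integer and $At'-z'=At-z$. The points $(t',z',y)$ therefore lie in $P$, and they average to $(t,z,y)$. Thus $(t,z,y)\in P_I$.

We claim that every point of $P_r$ with $|J|\le r$ lies in $P_I$. For $r=1$, use the forms $t_J$ and $z$ themselves.

Assume the claim for $r$, and take a point of $P_{r+1}$ with $|J|=r+1$. It is a convex combination of points of $P_r$ on which $B_J$ is integer. These points agree with it in the coordinates of $t$ outside $J$, since those coordinates are at their bounds. The points with index set $J$ lie in $P_I$ by the argument above, and the others lie in $P_I$ by induction. Taking $r=N$ proves the theorem. ∎

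The upper bound in Theorem 1.1 is the case $m=1$, $D=n$, $N=n-1$.

### 4.2. *Simplices without integer points*

Dimension-free bounds on the width of such simplices, linear in the determinant, are given in [15, 16]. Theorem 1.3 yields a nearly logarithmic bound.

**Corollary 4.1.** *Let $\Sigma=\{x\in\mathbb R^N:Ax\le b,\ c\cdot x\le c_0\}$ be a full-dimensional simplex containing no integer point. Suppose that $A\in\mathbb Z^{N\times N}$, $b\in\mathbb Z^N$ and $|\det A|=D$, while $c,c_0$ are real. Put $d=2+\log D$.*

*Then a linear map $B$ taking $\mathbb Z^N$ onto $\mathbb Z^k$, with $k\le Cd(\log d)^{33}$, takes $\Sigma$ to a polytope with no interior integer point. The lattice width of $\Sigma$ is at most $Cd(\log d)^{36}$.*

**Proof.** Apply Theorem 1.3 to $L=A\mathbb Z^N$ in the coordinates $t=b-Ax$. Let $B$ map $\mathbb Z^N$ onto $\mathbb Z^k$ with kernel $A^{-1}W$.

An interior point $x$ of $\Sigma$ with $Bx$ integer would be a convex combination of integer solutions of $Ax\le b$. One of those would satisfy $c\cdot x\le c_0$, which is impossible. The width bound now follows from Theorem 1.6. ∎

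The order $\log D$ cannot be lowered. Let $D$ be a large prime and let $N=\lfloor\frac12\log_2D\rfloor$. A union bound gives an $a\in\mathbb Z^N$ such that no vector $ja/D$, $0<j<D$, is within $1/20$ of $\mathbb Z^N$ in the maximum norm.

The simplex $\{t\ge0:\sum t_i\le N\}$ has fewer than $4^N\le D$ integer points. It therefore misses some class $a\cdot t\equiv f\pmod D$. Its width with respect to the lattice of that class is at least $N/20$.

## 5. Logarithmic growth for $\mathrm P^+_-(G_n,u_0)$

It remains to prove the lower bound in Theorem 1.1. We construct a simplex whose interior cannot be excluded by few forms, and then place it in a single row by aggregation. The final step follows the method of [3, 6, 8].

### 5.1. *A simplex*

Let $M\ge5$. For $u\in\mathbb R^M$, write $y(u)=-\sum u_i$, and put
$$Q=\{u:\ y(u)\le2,\ \ 2u_i+y(u)\ge0\text{ for all }i\}.$$
The vertices of $Q$ are $0$ and the points $(M-2)e_i-\mathbf 1$. Its integer points have $y=0$ or $y=2$, since $y=1$ would force both $u\ge0$ and $\sum u_i=-1$.

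**Lemma 5.1.** *If $M\ge2k+3$, there is a compact set $Q_0$ in the interior of $Q$ which meets $\mathbb Z^M+U$ for every subspace $U$ of codimension at most $k$.*

**Proof.** Such a $U$ contains a subspace $U_0$ of $\{y=0\}$ of dimension $M-k-1>M/2$.

Suppose that $\max_jv_j=\max_j(-v_j)$ for all $v\in U_0$. Then the $M$ coordinate functions on $U_0$ have a centrally symmetric, full-dimensional convex hull in the dual space. This hull has at least $2\dim U_0>M$ vertices, which is impossible.

After a change of sign and scale, there are therefore a vector $v\in U_0$ and an index $i$ with $v_i>\frac12>\max_j(-v_j)$. The point $v-e_i$ has $y=1$ and all coordinates above $-\frac12$, so it is interior to $Q$.

A small closed ball about this point also serves for all subspaces near $U_0$. By compactness of the set of such subspaces, finitely many balls suffice. ∎

### 5.2. *Placing the simplex in one row*

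Let $M=\lfloor\frac16\log_2n\rfloor$ and $T=3M-5$. Define a linear map into $\mathbb R^{2M+2}$ by
$$\varphi(h,u)=\big(h,\ \ u+h\mathbf 1,\ \ 2u+y(u)\mathbf 1,\ \ (M-3)(2h-y(u))\big).$$
Its coordinates sum to $hT$, and $\varphi(1,u)\ge0$ exactly when $u\in Q$.

For $t=(t_0,\dots,t_{2M+1})$, put
$$u(t)=(t_i-t_0)_{i=1}^M,\qquad e(t)=t-\varphi(t_0,u(t)).$$
Choose the integer $b$ for which $\theta=nu_0-b$ lies in $[\frac12,\frac32)$. For an integer vector $\xi$, define the integer linear form
$$a(t)=bt_0+y(u(t))+\xi\cdot e(t).$$

**Lemma 5.2.** *For large $n$, the vector $\xi$ can be chosen with the following two properties.*

(a) *For every integer $t\ge0$ with $\sum t_j\le T$ and $e(t)\ne0$, the number $a(t)-nu_0$ is at distance at least $2(T+1)$ from $n\mathbb Z$.*

(b) *The coefficients of $a$ are distinct and nonzero modulo $n$.*

**Proof.** Choose $\xi$ uniformly modulo $n$. There are at most $2^{5M}$ vectors $t$ in (a), and for each of them the entries of $e(t)$ are $O(M^3)$. Hence $\xi\cdot e(t)$ is uniform, modulo $n$, on the multiples of a divisor of $n$ of size $O(M^3)$. Each $t$ thus violates (a) with probability $O(M^3/n)$.

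The same estimate handles (b), provided that $e$ does not vanish on a unit vector or on a difference of two distinct unit vectors. If it did, that vector would equal $\varphi(h,u)$ with $h,u$ integer, and its coordinate sum would force $h=0$. But a nonzero $\varphi(0,u)$ has an entry of absolute value at least 2. This entry is the last one if $y(u)\ne0$, and is some $2u_i$ otherwise.

The total probability of failure is $O(2^{5M}M^3/n)<1$. ∎

By (b), the coefficients of $a/n$ give distinct columns of (1.1). Set the other $t$-variables to zero, rescale $s^+,s^-$ by $n$, and shift $z$ by an integer form in $t$. On this face of $P$, the equation reads
$$a(t)+s^+-s^-=nu_0+nz .$$
Assume $\min(u_0,1-u_0)\ge(\log_2n)/n$. We claim that every solution on this face with $t,z$ integer satisfies
$$\sum t_j+\frac{s^+}\theta+\frac{s^-}{2-\theta}\ge T+1.\tag{5.1}$$

Only the case $\sum t_j\le T$ needs checking. If $e(t)\ne0$, then $|s^+-s^-|\ge2(T+1)$ by Lemma 5.2, and (5.1) follows. The same bound holds for $t=0$, by the assumption on $u_0$.

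In the remaining case, $t=\varphi(1,u)$ for an integer point $u$ of $Q$. Then $\sum t_j=T$, and $s^+-s^-=\theta-y(u)+nz$ is either at least $\theta$ or at most $\theta-2$. Again (5.1) holds.

### 5.3. *Proof of the lower bound in Theorem* 1.1

Let $k\le\frac1{13}\log_2n$. For large $n$ we have $M\ge2k+3$, so Lemma 5.1 applies.

Let $w(u,\epsilon)$ be the point with $t=\varphi(1,u)$, $z=0$, and
$$s^+-s^-=\theta-y(u),\qquad\frac{s^+}\theta+\frac{s^-}{2-\theta}=1-\epsilon .$$
It depends affinely on $(u,\epsilon)$. At the vertices of $Q$, the point $w(u,0)$ is a solution with $t,z$ integer. Hence $w(u,0)\in P_I$ for all $u\in Q$. By (5.1), $w(u,\epsilon)\notin P_I$ when $\epsilon>0$.

Fix $u^*\in Q_0$. Both $s^+$ and $s^-$ are positive at $w(u^*,0)$, so $w(u^*,\epsilon)\in P$ for some $\epsilon>0$. Since $Q_0$ is compact and interior, there is a $\gamma\in(0,1)$ such that
$$Q_0\subseteq\gamma u+(1-\gamma)Q\qquad\text{for every }u\in Q_0.\tag{5.2}$$

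Suppose that $w(u^*,\epsilon)\in P_r$. The set $P_r$ is convex and contains $P_I$. By (5.2), it contains $w(u,\gamma\epsilon)$ for all $u\in Q_0$.

Take any integer matrix $B$ with $k$ rows. At the points $w(u,\cdot)$, its forms are affine functions of $u$ with integer coefficients. By Lemma 5.1, they are all integer at some $u\in Q_0$. The convex hull belonging to $B$ therefore contains $w(u,\gamma\epsilon)$, as well as $P_I$. By (5.2) again, it contains $w(u^*,\gamma^2\epsilon)$.

This last point does not depend on $B$, so it lies in $P_{r+1}$. Thus no $P_r$ equals $P_I$, and Theorem 1.1 is proved. ∎
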